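\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Obnoxious Facility Location with Almost No Randomness:\\ How Many Coins Does a Strategyproof Mechanism Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-3em}
\begin{abstract}
An obnoxious facility is to be placed on $[0,1]$ so as to maximize the $p$-power mean of its distances to $n$ strategic agents. For $p\le 0$, which includes Nash and egalitarian welfare, deterministic strategyproof mechanisms have unbounded approximation ratio. Chan, Lin and Wang obtain finite ratios by drawing the location uniformly at random. We ask how much of this randomness is needed.

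A mechanism that stays strategyproof when its coin flips are known in advance needs $\lfloor\log_2 n\rfloor$ fair coins to have a finite ratio for $p\le0$. We show that strategyproofness in expectation needs far fewer. Two coins give a finite ratio, $n^{O(n)}$, for every $n$ and $p$. With $O(\log(1/\eps))$ coins in expectation, a group strategyproof mechanism obtains a $1-\eps$ fraction of the welfare of the uniform lottery, on every profile and for all $p\ge0$ at once. A strategyproof mechanism obtains the same guarantee with $O(\log\log^* n+\log(1/\eps))$ coins in the worst case. The two-coin and $\log\log^* n$ bounds come from a hat-guessing game played among parts of the segment.
\end{abstract}

\section{Introduction}\label{sec:intro}

Facility location is the standard test case for mechanism design without money \cite{PT13}. A planner asks agents where they are, chooses a site, and wants truthful answers to be in every agent's interest. Randomization usually improves the approximation ratio in this setting. For some objectives it decides whether there is any guarantee at all.

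\paragraph{Obnoxious Facilities and $L_p$-Aggregated Utilities}
When the facility is a landfill or a waste incinerator, an agent's utility is her distance from it \cite{CYZ13}. Chan, Lin and Wang \cite{CLW25} study the $L_p$-aggregated utility of $n$ such agents on a segment, which is the $p$-power mean of the utilities up to normalization. They show that the best ratio of a deterministic strategyproof mechanism is $(2^p+1)^{1/p}$ for $p>0$. This diverges as $p\to0$. For the geometric mean ($p=0$) and the minimum utility ($p=-\infty$) the ratio is unbounded \cite{CLW25,FS15}.

\paragraph{The Amount of Randomness}
Chan et al.\ also observe that a lottery over a few fixed candidate sites does not help with the minimum utility, because agents may live on all of them. For both objectives they therefore use the uniform distribution on the segment. This leaves a wide range between no coin flips and infinitely many, and we ask where in that range the guarantees begin.

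The natural guess is $\log_2 n$ coins. With fewer, there are at most $n$ outcomes, and the agents are numerous enough to occupy all of them. The outcomes would have to move away from the reported locations, and then it seems that an agent could steer the facility by lying. We show that the guess is right for mechanisms that are truthful for every result of the coin flips. For mechanisms that are truthful in expectation, the notion used in \cite{CYZ13,FS15,CLW25}, it is far from the truth.

\subsection{Our Contributions}

We count the fair coins flipped by strategyproof (SP), group strategyproof (GSP) and universally SP mechanisms. The first two notions are in expectation. A mechanism is evaluated by the expected power mean of the realized utilities. Table~\ref{table:result} lists the results.

\paragraph{Finite Approximation Ratios.}
For $p\le0$, a universally SP mechanism needs $\lfloor\log_2 n\rfloor$ coins to have a finite ratio, which is tight up to an additive constant. It needs $\Omega(\log n)$ coins even in expectation to have a constant ratio for the geometric mean (Theorem~\ref{thm:universal}). In contrast, for every $n$ there is an SP mechanism with a finite ratio for all $p$ that flips \emph{two} coins and has three outcomes on each profile (Theorem~\ref{thm:two}). However many agents there are, they never occupy all three.

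\paragraph{Constant Approximation Ratios.}
Our main results remove almost all the randomness from the uniform lottery for $p\ge0$. We give two mechanisms that obtain a $1-\eps$ fraction of its welfare on every profile, for all $p\in[0,\infty]$ simultaneously. In particular, their ratio is at most $2e/(1-\eps)$. The first is GSP and flips $O(\log(1/\eps))$ coins in expectation, independently of $n$ (Theorem~\ref{thm:expected}). The second is SP and never flips more than $O(\log\log^* n+\log(1/\eps))$ coins (Theorem~\ref{thm:worst}). With a constant number of coins in the worst case, the ratio for $p\ge0$ can be made as small as any fixed iterate of the logarithm, and the ratio for the minimum utility quasi-polynomial (Theorem~\ref{thm:constant}).

\begin{table}[h]
\centering
\caption{Coins and approximation ratios. Coin counts are worst-case unless marked otherwise. The ratio of the uniform lottery is denoted by $\rho_p$, and $\rho_p\le 2e$ for $p\ge0$.}
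\label{table:result}
\begin{tabular}{llll}
\toprule
\textit{Incentives} & \textit{Coins} & \textit{Objectives} & \textit{Ratio}\\
\midrule
universally SP & fewer than $\lfloor\log_2 n\rfloor$ & $p\le0$ & unbounded\\
universally SP & $\lceil\log_2 n\rceil+10$ & $p\ge0$ & $4e$\\
\midrule
SP & $2$ & all $p$ & $n^{O(n)}$\\
SP & $O(1)$ & all $p$ & $\exp(O(\log^7 n))$\\
SP & $O(1)$ for each fixed $j$ & $p\ge0$ & $O(\log^{(j)}n)$\\
SP & $O(\log\log^* n+\log(1/\eps))$ & $p\ge0$ & $\rho_p/(1-\eps)$\\
\midrule
GSP & $5/2$ in expectation & $p\ge0$ & $336$\\
GSP & $O(\log(1/\eps))$ in expectation & $p\ge0$ & $\rho_p/(1-\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques.}
An agent outside an interval is indifferent to any rearrangement of probability inside it that preserves the mean. We can therefore move a heavy atom within an interval if we balance it by light \emph{counterweights}. Reports from outside the interval may steer the atom in any way, provided that agents inside are discouraged from posing as outsiders. Each interval must then find an uncrowded spot within itself while seeing only the reports elsewhere. This is a hat-guessing game. No interval can be sure to succeed, but the intervals can arrange that few of them fail together.

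\paragraph{Outline.}
Section~\ref{sec:model} gives the model and solves the hat game. Section~\ref{sec:finite} treats finite ratios, and Section~\ref{sec:constant} treats constant ratios. Section~\ref{sec:conclusion} states what remains open.

\subsection{Related Work}

\paragraph{Mechanism Design for Obnoxious Facility Location.}
Cheng, Yu and Zhang \cite{CYZ13} introduce approximation mechanisms for the total utility. Their majority vote between the two endpoints is the rule that we apply recursively in Section~\ref{sec:expected}. Ibara and Nagamochi \cite{IN12} and Feigenbaum and Sethuraman \cite{FS15} characterize the deterministic SP mechanisms. Ye, Mei and Zhang \cite{YMZ15} consider squared utilities, and Lam et al.\ \cite{LALRW23} consider proportional fairness.

The closest work is \cite{CLW25}. It shows that the uniform lottery is an $O(\sqrt n)$-approximation for the minimum utility, and it states the ratio $\sqrt2+1$ for the geometric mean. The argument for the latter bounds each agent's expected utility, whereas we need the expectation of the geometric mean (see \cite{BT26} on this distinction). We therefore use the simple bound $2e$ instead. Our comparison is profile by profile, so any better bound for the uniform lottery carries over to our mechanisms.

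\paragraph{Randomness in Truthful Mechanisms.}
Dobzinski and Dughmi \cite{DD13} separate truthfulness in expectation from universal truthfulness in auctions. For desirable facilities, Procaccia, Wajc and Zhang \cite{PWZ18} trade the approximation ratio against the variance of the location. Walsh \cite{W23} replaces the coins by a game among the agents, at the price of strategyproofness. We know of no earlier study of the number of coins in obnoxious facility location.

\paragraph{Hat Guessing.}
In a hat game, each player makes a guess about her own hat after seeing only the others \cite{F04,BHKL08}. The idea of using such games to derandomize truthful mechanisms is due to Aggarwal et al.\ \cite{AFGHIS11}, for digital goods auctions; see also \cite{BNW15}. There the players are the bidders. Our players are intervals, each wears a set of colors, and there is no money. Lemma~\ref{lem:one} is a form of Sch\"utte's problem on tournaments, solved by Erd\H{o}s \cite{E63}, and we include a short explicit solution. The proof of Lemma~\ref{lem:few} uses a halving argument in the spirit of \cite{L88} and a random hash family as in \cite{FK84}.

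\section{Preliminaries}\label{sec:model}

A profile $\x=(x_1,\dots,x_n)\in[0,1]^n$ lists the locations of $n\ge2$ agents. A mechanism $f$ maps each profile to a distribution over $[0,1]$, and an agent at $x$ has utility $\E_{y\sim f(\x)}|x-y|$. The mechanism is \emph{SP} if no agent can raise her utility by changing her own report. It is \emph{GSP} if no group can change its reports so that every member's utility strictly rises. We write $\log^{(j)}$ for the $j$-fold iterate of $\log_2$, and $\log^* n$ for the least $j$ with $\log^{(j)}n\le1$.

\subsection{$L_p$-aggregated Objectives}

For a location $y$, let
\[
M_p(y,\x)=\Big(\frac1n\sum_{i=1}^n|x_i-y|^p\Big)^{1/p}.
\]
We extend this by continuity. Thus $M_0$ is the geometric mean, $M_{-\infty}$ is the minimum, $M_{\infty}$ is the maximum, and $M_p=0$ for $p\le0$ whenever some $x_i$ equals $y$. The value $M_p$ is nondecreasing in $p$ and at most $1$.

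Let $\ALG_p(\x)=\E_{y\sim f(\x)}M_p(y,\x)$ and $\OPT_p(\x)=\max_y M_p(y,\x)$. The \emph{approximation ratio} of $f$ is $\sup_\x\OPT_p(\x)/\ALG_p(\x)$, and it may depend on $n$. Some point is at distance at least $1/(2n)$ from all agents, so $1/(2n)\le\OPT_p(\x)\le1$.

The welfare of the uniform lottery is $U_p(\x)=\int_0^1M_p(y,\x)\,dy$. We have $\int_0^1\ln|x-y|\,dy=x\ln x+(1-x)\ln(1-x)-1\ge-\ln(2e)$, so Jensen's inequality gives
\begin{equation}\label{eq:uniform}
\OPT_p(\x)\ \ge\ U_p(\x)\ \ge\ U_0(\x)\ \ge\ \frac1{2e}\qquad\text{for all }p\ge0 .
\end{equation}

We often cut $[0,1]$ into $K$ \emph{cells} of length $1/K$, all half-open except the last. The next lemma compares the uniform lottery with a lottery that uses one point in each cell.

\begin{lemma}\label{lem:transfer}
For each cell $T$, let $y_T$ be a point in the middle half of $T$. Let $\mathcal G$ be a set of cells such that $y_T\notin\{x_1,\dots,x_n\}$ for $T\in\mathcal G$, and for these cells put
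\[
\Delta_T=\frac1n\sum_{i:\,x_i\in T}\ln\Big(1+\frac1{K|x_i-y_T|}\Big).
\]
Then for every $p\in[0,\infty]$,
\[
\frac1K\sum_T M_p(y_T,\x)\ \ge\ U_p(\x)-\frac{K-|\mathcal G|}{K}-\frac{9+8\ln K}{K}-\frac1K\sum_{T\in\mathcal G}\Delta_T .
\]
\end{lemma}

\begin{proof}
Fix $T\in\mathcal G$ and $z\in T$. Put $u_i=|x_i-y_T|$, $v_i=|x_i-z|$, $\delta_i=\ln(1+1/(Ku_i))$ and $\bar\delta_T=\frac1n\sum_i\delta_i$. Then $v_i\le u_i+1/K=u_ie^{\delta_i}$. Writing $V=M_p(z,\x)$, we claim that
\begin{equation}\label{eq:local}
M_p(y_T,\x)\ge V-\bar\delta_T-1/K .
\end{equation}
For $p\ge1$ this follows from Minkowski's inequality. For $p=0$ we have $M_0(y_T,\x)\ge Ve^{-\bar\delta_T}\ge V-\bar\delta_T$. Let $0<p<1$, and assume $V>0$, since otherwise there is nothing to prove. The weights $\pi_i=v_i^p/(nV^p)$ sum to $1$, and $\pi_i\le1/(nV)$ because $v_i\le1$ and $V\le1$. By Jensen's inequality,
\[
M_p(y_T,\x)\ge V\Big(\sum_i\pi_ie^{-p\delta_i}\Big)^{1/p}\ge Ve^{-\sum_i\pi_i\delta_i}\ge Ve^{-\bar\delta_T/V}\ge V-\bar\delta_T .
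\]
This proves \eqref{eq:local}.

If $T$ is $j\ge1$ cells away from the cell of $x_i$, then $Ku_i\ge j-3/4\ge j/4$, so $\delta_i\le4/j$. There are at most two such cells for each $j$. Hence $\sum_{T\in\mathcal G}\bar\delta_T\le8(1+\ln K)+\sum_{T\in\mathcal G}\Delta_T$. Now average \eqref{eq:local} over $z\in T$ and sum over the cells, noting that a cell outside $\mathcal G$ loses at most $1$.
\end{proof}

\subsection{Coins and Incentives}

We implement a mechanism by reading the profile, flipping fair coins, and returning a location. It \emph{uses $b$ coins} if it never flips more than $b$. It uses $b$ coins \emph{in expectation} if the expected number of flips is at most $b$ on every profile. It is \emph{universally SP} if fixing almost any infinite sequence of coin results turns it into a deterministic SP mechanism.

\begin{lemma}[\cite{IN12,FS15}]\label{lem:range}
For each $n$, a deterministic SP mechanism returns at most two distinct locations over all profiles.
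\end{lemma}

Our incentive arguments use the following observation, where $t_+=\max(t,0)$.

\begin{lemma}\label{lem:mean}
Let $\mu$ and $\mu'$ be finite measures on a closed interval $I$ with the same mass and the same mean. For every $x$,
\[
\int|x-y|\,d\mu(y)-\int|x-y|\,d\mu'(y)=2\int(x-y)_+\,d\mu(y)-2\int(x-y)_+\,d\mu'(y).
\]
Both sides are zero if $x$ is not in the interior of $I$.
\end{lemma}

\begin{proof}
We have $|x-y|=(y-x)+2(x-y)_+$, and an affine function has the same integral under both measures. If $x$ is not in the interior of $I$, then $|x-y|$ is itself affine on $I$.
\end{proof}

\subsection{An Avoidance Game}

The \emph{avoidance game} has a finite set of players, a finite set $C$ of colors, and an integer budget $m\ge1$. An adversary gives each player $j$ a set $S_j\subseteq C$, with $\sum_j|S_j|\le m$. Each player sees all the sets except her own and names a color, following a deterministic strategy fixed in advance. She \emph{errs} if the color that she names belongs to $S_j$.

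The adversary can make any given player err. With enough colors, it can do no more.

\begin{lemma}\label{lem:one}
For any number of players, there is a strategy with $(m^2+1)^{m+1}$ colors under which at most one player errs.
\end{lemma}

\begin{proof}
A color consists of a \emph{tag} from $\{0,\dots,m^2\}$ and a \emph{list} of $m$ tags. Each player names a color whose list contains the tag of every color that she sees, and whose tag appears in none of the lists that she sees. This is possible because she sees at most $m$ colors, whose lists have at most $m^2$ entries in total.

Suppose that two players $i$ and $j$ both err. Then $j$ sees the color named by $i$, so the list named by $j$ contains the tag named by $i$. But $i$ sees the color named by $j$, so she chose her tag outside that list, a contradiction.
\end{proof}

If we allow $O(\log^2m)$ errors, the logarithm of the number of colors can be polylogarithmic in the budget and the number of players.

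\begin{lemma}\label{lem:few}
Let $k=\lfloor\log_2m\rfloor+2$. For $N\ge2$ players, there is a strategy with $\ln|C|=O(k^4\ln N)$ under which fewer than $k^2$ players err.
\end{lemma}

\begin{proof}
\textbf{Step 1 ($k$ players who do not all err).}
Number the players $0,\dots,k-1$. The colors are the words of length $k-1$ over an alphabet of $m+1$ letters. For $j\ge1$, let $a_j$ be the least letter that begins no word of $S_j$. Player $0$ names the word $a_1\cdots a_{k-1}$.

Let $X_j$ be the set of words in $S_0$ that begin with $a_1\cdots a_j$, so that $X_0=S_0$. Player $j\ge1$ can compute $X_{j-1}$. She finds a letter $b_j$ that is most frequent in position $j$ among the words of $X_{j-1}$, and names a word beginning with $b_j$.

If player $j\ge1$ errs, then $b_j$ begins a word of $S_j$, so $b_j\ne a_j$. Since $a_j$ is no more frequent than $b_j$, we get $|X_j|\le|X_{j-1}|/2$. If players $1,\dots,k-1$ all err, then $|X_{k-1}|\le m/2^{k-1}<1$, and so player $0$ does not err.

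\medskip
\noindent\textbf{Step 2 ($N$ players).}
A uniformly random map from the players to $\{0,\dots,k-1\}$ fails to be surjective on a given set of $k^2$ players with probability at most $k(1-1/k)^{k^2}\le ke^{-k}\le1/2$. Let $R=\lceil k^2\log_2N\rceil+1$, so that $N^{k^2}2^{-R}<1$. By a union bound, there are maps $\varphi_1,\dots,\varphi_R$ such that on every set of $k^2$ players at least one of them is surjective.

A color is now an $R$-tuple of words, so $\ln|C|=R(k-1)\ln(m+1)=O(k^4\ln N)$. In coordinate $r$, the classes $\varphi_r^{-1}(0),\dots,\varphi_r^{-1}(k-1)$ act as the players of Step 1. The set of a class consists of the $r$-th coordinates of its members' colors, and these sets have total size at most $m$. In coordinate $r$, each player names the word that her class names. This word depends only on the other classes, so she can compute it.

If a player errs, then her class errs in every coordinate. If $k^2$ players erred, then all $k$ classes would err in some coordinate, contrary to Step 1.
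\end{proof}

\section{Finite Approximation Ratios}\label{sec:finite}

In Section~\ref{sec:universal} we confirm the $\log_2n$ guess for universally SP mechanisms. In Section~\ref{sec:two} we show that SP mechanisms need at most two coins.

\subsection{Universally Strategyproof Mechanisms}\label{sec:universal}

The upper bound below discretizes the uniform lottery. The lower bound extends the observation on fixed candidates in \cite{CLW25}.

\begin{theorem}\label{thm:universal}
There is a universally SP mechanism that uses $\lceil\log_2n\rceil+10$ coins, has a finite ratio for every $p$, and is a $4e$-approximation for every $p\ge0$.

A universally SP mechanism that uses fewer than $\lfloor\log_2n\rfloor$ coins has unbounded ratio for every $p\le0$. A universally SP $\rho$-approximation for $p=0$ flips at least $\lfloor\log_2n\rfloor/(2e\rho)$ coins in expectation on some profile.
\end{theorem}

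\begin{proof}
Return the midpoint of one of $K=2^{\lceil\log_2n\rceil+10}$ cells, chosen uniformly. Some cell is empty, so $\ALG_{-\infty}\ge1/(2K^2)$. For $p\ge0$, apply Lemma~\ref{lem:transfer} with $\mathcal G$ the set of empty cells. Since $K\ge1024n$, the loss is at most $(n+9+8\ln K)/K<1/(4e)$. Hence $\ALG_p\ge1/(4e)$ by \eqref{eq:uniform}.

For the lower bounds, let $b=\lfloor\log_2n\rfloor$. Extend each string of $b-1$ coin results to an infinite sequence that yields a deterministic SP mechanism. By Lemma~\ref{lem:range}, these $2^{b-1}$ mechanisms together return at most $2^b\le n$ locations. Let $\x$ have an agent at each of them. A run on $\x$ with at most $b-1$ flips returns one of these locations. So for $p\le0$, the value $\ALG_p(\x)$ is at most the probability of flipping $b$ or more coins. The two claims follow from $\OPT_p(\x)>0$ and $\OPT_0(\x)\ge1/(2e)$.
\end{proof}

\subsection{Two Coins}\label{sec:two}

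We let the two outer quarters of the segment play the avoidance game. Put $q=(n^2+1)^{n+1}$ and $\eta=1/(4(n+1)q)$. Cut $[0,\frac14)$ into half-open \emph{slots} of length $\eta$, numbered from $0$. The color of a slot is its number modulo $q$.

\begin{mechanism}\label{mec:two}
Let $n_1$ and $n_2$ be the numbers of reports in $[0,\frac14)$ and in $(\frac34,1]$. Let $S_1$ be the set of colors of the slots that contain some $x_i$, and $S_2$ the set of colors of the slots that contain some $1-x_i$. Let $\gamma_1,\gamma_2\in\{0,\dots,q-1\}$ be the colors named by the two players under Lemma~\ref{lem:one} with budget $n$. Put
\[
\alpha=\big(n_2q+\gamma_1+\tfrac12\big)\eta,\qquad \beta=\big(n_1q+\gamma_2+\tfrac12\big)\eta .
\]
Return $\alpha$, $\frac{1-\alpha+\beta}2$ and $1-\beta$ with probabilities $\frac14$, $\frac12$ and $\frac14$, respectively.
\end{mechanism}

\begin{theorem}\label{thm:two}
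Mechanism~\ref{mec:two} is SP, uses two coins, and is a $32(n+1)(n^2+1)^{n+1}$-approximation for every $p\in[-\infty,\infty]$.
\end{theorem}

\begin{proof}
We have $\alpha,\beta\in(0,\frac14)$. The middle outcome lies in $(\frac38,\frac58)$, and the lottery has mean $\frac12$. The utility of an agent at $x$ is convex and piecewise linear in $x$, so it is the maximum of its four pieces:
\[
\max\Big\{\frac12-x,\ \frac{1-x-\alpha}2,\ \frac{x-\beta}2,\ x-\frac12\Big\}.
\]
This is nonincreasing in $\alpha$ and in $\beta$. For $x<\frac14$ it is the maximum of the first two pieces and does not depend on $\beta$. For $x>\frac34$ it does not depend on $\alpha$.

The value $\alpha$ is determined by the reports in $(\frac34,1]$. A misreport by an agent with $x_i\le\frac34$ either leaves these reports unchanged or adds one to them. In the second case $n_2$ rises by one, and $\alpha$ rises because $0\le\gamma_1<q$. So an agent with $x_i\le\frac34$ cannot lower $\alpha$. Symmetrically, an agent with $x_i\ge\frac14$ cannot lower $\beta$. Hence the mechanism is SP.

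The points $\alpha$ and $\beta$ are midpoints of slots with colors $\gamma_1$ and $\gamma_2$. At least one player does not err, so one of $\alpha$ and $1-\beta$ is at distance at least $\eta/2$ from every agent. Thus $\ALG_p\ge\ALG_{-\infty}\ge\eta/8$, while $\OPT_p\le1$.
\end{proof}

Every mechanism in this paper has expected location $\frac12$ on all profiles. Among mechanisms with a fixed expected location, two coins are optimal.

\begin{proposition}\label{prop:one}
An SP mechanism that uses one coin, and whose expected location does not depend on the profile, has unbounded ratio for every $p\le0$.
\end{proposition}

\begin{proof}
The mechanism returns $c\pm r(\x)$ with equal probabilities, where $c$ is fixed and $r(\x)\ge0$. An agent at $x$ has utility $\max\{|x-c|,r(\x)\}$. Let $r^*=\sup_\x r(\x)$. If $r^*=0$, put an agent at $c$.

Otherwise take $0<\delta<r^*$ and a profile with $r>r^*-\delta$. Move agent 1 to $c-(r^*-\delta)$, and then agent 2 to $c+(r^*-\delta)$. After each move, the moved agent could obtain more than $r^*-\delta$ by reporting her old location. By strategyproofness, $r>r^*-\delta$ therefore still holds. In the final profile both outcomes are within $\delta$ of an agent, so $\ALG_p\le\ALG_0\le\delta^{1/n}$. Since $\OPT_p\ge1/(2n)$, letting $\delta\to0$ completes the proof.
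\end{proof}

\section{Constant Approximation Ratios}\label{sec:constant}

We now match the uniform lottery for $p\ge0$. Both mechanisms of this section choose a cell at random. Within the cell they put most of the probability on one point, which they find by descending through nested intervals that contain fewer and fewer agents. In Section~\ref{sec:expected} the descent is guided by majority votes and has $O(\log n)$ steps. In Section~\ref{sec:worst} it is guided by avoidance games and has $O(\log^*n)$ steps.

\subsection{Expected Number of Coins}\label{sec:expected}

Let $Z\ge1$ be a power of two, and cut $[0,1]$ into $Z$ cells. Let $D=\lfloor\log_2n\rfloor+1$, $W_0=1$ and $r_0=1/(2Z)$. For $d\ge1$ define
\[
w_d=\frac{4^{-\lfloor\log_2d\rfloor-1}}{Z},\qquad W_d=W_{d-1}-w_d,\qquad r_d=\frac{w_d}{W_d}\,r_{d-1}.
\]
We have $\sum_{d\ge1}w_d=1/(2Z)$, so $W_d>1-1/(2Z)\ge\frac12$. It follows that $r_1=r_0/(4Z-1)\le r_0/3$, and that $w_d\le r_d/r_{d-1}\le\frac18$ for $d\ge2$.

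\begin{mechanism}[Nested Majority]\label{mec:majority}
Choose a cell $T$ uniformly, and let $c_0$ be its center. Write $I_d=(c_d-r_d,c_d+r_d)$. For $d=1,\dots,D$, pick the open half of $I_{d-1}$ that contains fewer reports, breaking ties to the right. Let $\sigma_d=1$ if it is the right half and $\sigma_d=-1$ otherwise, and put
\[
c_d=c_{d-1}+\sigma_dr_d,\qquad z_d=c_{d-1}-\sigma_dr_{d-1}.
\]
Return each \emph{counterweight} $z_d$ with probability $w_d$, and return $y_T=c_D$ with probability $W_D$.
\end{mechanism}

The interval $I_d$ lies in the picked half of $I_{d-1}$, and $w_dz_d+W_dc_d=W_{d-1}c_{d-1}$. By downward induction, the atoms $z_{d+1},\dots,z_D,y_T$ have total mass $W_d$, have mean $c_d$, and lie in the closure of $I_d$.

\begin{lemma}\label{lem:gsp}
Mechanism~\ref{mec:majority} is GSP.
\end{lemma}

\begin{proof}
Suppose that a group misreports and every member gains. Call a cell \emph{changed} if its sequence $\sigma_1,\dots,\sigma_D$ changes. There is at least one such cell. For a changed cell $T$, let $d$ be the first step that changes. Let $P_T$ be the open half of $I_{d-1}$ picked under the true reports, and let $O_T$ be the other open half.

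We claim that an agent at $x\notin P_T$ does not gain from the change in $T$. The counterweights $z_1,\dots,z_{d-1}$ are unchanged. The remaining atoms form measures $\mu$ and $\mu'$, under the true and false reports respectively, with the same mass and mean on the closure of $I_{d-1}$. Write $c=c_{d-1}$ and $r=r_{d-1}$, and assume by symmetry that $P_T=(c,c+r)$. By Lemma~\ref{lem:mean}, we need only consider $x\in(c-r,c]$.

Under $\mu$ there is mass $w_d$ at $c-r$, so $\int(x-y)_+\,d\mu\ge w_d(x-c+r)$. Under $\mu'$ that mass is at $c+r$ and contributes nothing. The rest of $\mu'$ lies in $[c-r,c]$, with mass $W_d$ and mean $c-r_d$. On this interval, convexity gives $(x-y)_+\le(x-c+r)(c-y)/r$. Therefore
\[
\int(x-y)_+\,d\mu'\le(x-c+r)\,\frac{W_dr_d}{r}=w_d(x-c+r),
\]
and the claim follows from Lemma~\ref{lem:mean}.

Thus the true location of every member lies in $P=\bigcup_TP_T$, where the union is over the changed cells. In particular, no member is located in any $O_T$, so no $O_T$ loses reports. For the vote to change, every $P_T$ must then contain strictly more reports than before. This is impossible, because all the misreporting agents were already in $P$.
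\end{proof}

\begin{theorem}\label{thm:expected}
Mechanism~\ref{mec:majority} is GSP. It uses $2\log_2Z+\frac52$ coins in expectation and $2\log_2Z+2\log_2D+2$ coins in the worst case. For every profile and every $p\in[0,\infty]$,
\[
\ALG_p(\x)\ge U_p(\x)-\frac{16+10\ln Z}{Z}.
\]
Hence, for $0<\eps\le\frac12$, it achieves $\ALG_p(\x)\ge(1-\eps)U_p(\x)$ with $O(\log(1/\eps))$ coins in expectation. For $Z=1$ it is a $336$-approximation for every $p\in[0,\infty]$.
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:gsp}. To sample the lottery, choose the cell with $\log_2Z$ coins. Flip $\log_2Z+1$ more, and return $y_T$ unless all of them are heads. Otherwise flip until the first head, let $j$ be the number of tails, and use $j$ further coins to choose $d$ uniformly from $\{2^j,\dots,2^{j+1}-1\}$. Return $z_d$ if $d\le D$ and $y_T$ otherwise, stopping early as soon as $2^j>D$ is certain. Each $z_d$ has probability $2^{-2j-1}/(2Z)=w_d$. The last phase is reached with probability at most $\frac12$. It takes at most $\E[2j+1]=3$ flips in expectation and at most $2\log_2D+1$ flips always. This gives both coin counts.

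Let $n_T$ be the number of agents in the cell $T$. Then $I_d$ contains at most $2^{-d}n_T$ agents, and so $I_D$ contains none. For $d\ge1$ we have $|y_T-c_d|\le\sum_{j>d}r_j\le r_d/7$. In particular $|y_T-c_0|\le\frac87r_1<r_0/2$, so $y_T$ is in the middle half of $T$.

For an agent $x_i\in T$, let $d\ge1$ be the first index with $x_i\notin I_d$. Then
\[
Z|x_i-y_T|\ \ge\ \frac67Zr_d\ \ge\ \frac3{7(4Z-1)}\prod_{j=2}^dw_j .
\]
The factor $w_j$ appears only for agents in $I_{j-1}$, of whom there are at most $2^{1-j}n_T$. Moreover,
\[
\sum_{j\ge2}2^{1-j}\log_2\frac1{w_j}=\log_2Z+2+2\sum_{a\ge1}2^{2-2^a}<\log_2Z+4.54<\log_2(24Z).
\]
Multiplying over the agents in $T$, we get
\begin{equation}\label{eq:product}
\prod_{i:\,x_i\in T}\frac1{Z|x_i-y_T|}\le\big(56Z(4Z-1)\big)^{n_T}.
\end{equation}

For $Z=1$, this says that $M_0(y_T,\x)\ge1/168$. As $W_D>\frac12$, we obtain $\ALG_p\ge\ALG_0\ge1/336$.

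For general $Z$, we have $Z|x_i-y_T|\le1$ for $x_i\in T$, and $1+t\le2t$ for $t\ge1$. So \eqref{eq:product} gives $\Delta_T\le\frac{n_T}n\ln(448Z^2)$. Apply Lemma~\ref{lem:transfer} with $K=Z$ and with all cells in $\mathcal G$. The counterweights cost at most a further $1/(2Z)$. The total loss is at most
\[
\frac{9+8\ln Z+\ln(448Z^2)+\frac12}{Z}\le\frac{16+10\ln Z}Z .
\]
By \eqref{eq:uniform}, this is at most $\eps U_p(\x)$ for some $Z=O(\eps^{-2})$.
\end{proof}

\subsection{Worst-Case Number of Coins}\label{sec:worst}

A majority vote only halves the number of nearby agents. We replace it by a \emph{stage} that passes from an interval holding a $1/\mathrm{polylog}(m)$ fraction of the agents to one holding a $1/m$ fraction. A stage uses two games. The \emph{inner game} is played among the possible next moves within a cell, and by Lemma~\ref{lem:few} it leaves only polylogarithmically many bad moves. That is few enough for the \emph{outer game}, played among cells, to afford the exponentially many colors of Lemma~\ref{lem:one}.

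\paragraph{Parameters.}
Fix a number $\ell\ge1$ of stages and a power of two $Z\ge2\ell$. Cut $[0,1]$ into $K=(2Z)^{10}$ cells, and group them into \emph{teams} of $Z$ cells. Let
\[
t_0=n+1,\qquad t_{j+1}=\max\{2,\lceil\log_2t_j\rceil\},\qquad m_s=(Zt_{\ell-s})^{10}\quad(0\le s\le\ell).
\]
For $1\le s\le\ell$, put $k_s=\lfloor\log_2m_s\rfloor+2$. Let $A_s$ be the color set of Lemma~\ref{lem:one} for budget $Zk_s^2$. Let $B_s$ be the color set of Lemma~\ref{lem:few} for budget $m_s$ and player set $A_s$.

\paragraph{Boxes.}
We define a tree of intervals, called \emph{boxes}, that does not depend on the reports. The boxes of depth $0$ are the cells, and all boxes of depth $d$ have the same length $\lambda_d$. Let $1\le d\le2\ell$ and $s=\lceil d/2\rceil$. The \emph{core} of a box of depth $d-1$ is the concentric half-open interval of length $\lambda_{d-1}/(12Zm_s)$. The core is cut into equal half-open boxes of depth $d$, the \emph{children}. There is one child for each label in $A_s$ if $d=2s-1$, and one for each label in $B_s$ if $d=2s$.

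Let $E_s=\ln(\lambda_{2s-2}/\lambda_{2s})=\ln\big((12Zm_s)^2|A_s||B_s|\big)$. By Lemma~\ref{lem:one}, $\ln|A_s|=O(Zk_s^2\ln(Zk_s))=O(Z^2k_s^3)$. By Lemma~\ref{lem:few}, $\ln|B_s|=O(Z^2k_s^7)$. Also $k_s\le10(\log_2Z+t_{\ell-s+1})+2\le11Zt_{\ell-s+1}$. Hence, with absolute implied constants,
\begin{equation}\label{eq:shrink}
E_s=O\big(Z^9t_{\ell-s+1}^7\big)=O(m_{s-1}/Z).
\end{equation}

\paragraph{The games of stage $s$.}
A box of depth $2s$ is \emph{$s$-heavy} if it contains more than $n/m_s$ reports. There are fewer than $m_s$ such boxes.

In the inner game of a cell $T$, the players are the labels $a\in A_s$. The set of player $a$ consists of the labels of those $s$-heavy boxes in $T$ whose parent has label $a$. The players follow Lemma~\ref{lem:few}. Let $\beta_{T,s}(a)\in B_s$ be the color named by $a$, and let $F_{T,s}\subseteq A_s$ be the set of players who err. Then $|F_{T,s}|<k_s^2$.

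In the outer game of a team, the players are its $Z$ cells, and the set of player $T$ is $F_{T,s}$. These sets have total size at most $Zk_s^2$. The players follow Lemma~\ref{lem:one}. Let $\alpha_{T,s}\in A_s$ be the color named by $T$.

\begin{mechanism}[Nested Avoidance]\label{mec:hats}
Choose a cell $T$ uniformly, and let $I_0=T$. For $s=1,\dots,\ell$, let $I_{2s-1}$ be the child of $I_{2s-2}$ with label $\alpha_{T,s}$, and let $I_{2s}$ be the child of $I_{2s-1}$ with label $\beta_{T,s}(\alpha_{T,s})$. Let $c_d$ be the center of $I_d$.

Put $w=1/(4Z)$ and $W_d=1-2dw$. For $1\le d\le2\ell$ and $s=\lceil d/2\rceil$, let $h_d$ be the number of $s$-heavy boxes not contained in $I_{d-1}$, and let $\theta_d=\lambda_{d-1}/(6m_s)$. Define the counterweights
\begin{equation}\label{eq:counter}
z_d^{\pm}=c_{d-1}\pm2(m_s-h_d)\theta_d-\frac{W_d}{2w}(c_d-c_{d-1}).
\end{equation}
Return each of the $4\ell$ counterweights with probability $w$, and return $y_T=c_{2\ell}$ with probability $W_{2\ell}=1-\ell/Z$.
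\end{mechanism}

The mechanism uses $\log_2K+\log_2(4Z)=11\log_2Z+12$ coins.

The core of $I_{d-1}$ has half-length $w\theta_d$, so the last term of \eqref{eq:counter} has absolute value at most $\theta_d/2$. Since $0\le h_d\le m_s-1$, the points $z_d^-$ and $z_d^+$ lie to the left and to the right of $c_{d-1}$. Their distances from it are between $\frac32\theta_d$ and $(2m_s+\frac12)\theta_d<\lambda_{d-1}/2$. So they are inside $I_{d-1}$ and outside its core. We also have $w(z_d^-+z_d^+)+W_dc_d=W_{d-1}c_{d-1}$. By downward induction, $y_T$ and the counterweights with index greater than $d$ have total mass $W_d$, have mean $c_d$, and lie in $I_d$.

The term $h_d$ provides the incentives. If an agent in $I_{d-1}$ changes the choice of $I_d$ by posing as an outsider, then both counterweights move inward, and this outweighs anything that she could gain.

\begin{lemma}\label{lem:sp}
Mechanism~\ref{mec:hats} is SP.
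\end{lemma}

\begin{proof}
For $s=\lceil d/2\rceil$, let $H_d$ be the set of $s$-heavy boxes not contained in $I_{d-1}$. We first note that $I_{d-1}$ and $H_d$ determine $I_d$. If $d=2s-1$, then $\alpha_{T,s}$ depends only on the $s$-heavy boxes in other cells. If $d=2s$ and $I_{d-1}$ has label $a$, then $\beta_{T,s}(a)$ depends only on $s$-heavy boxes whose parent has a label other than $a$. In both cases these boxes belong to $H_d$.

Let an agent at $x$ misreport, and mark the resulting quantities by primes. Fix a cell $T$. We show that her utility conditional on $T$ does not rise. If $(I_d,h_d)=(I_d',h_d')$ for all $d$, the lottery in $T$ is unchanged. Otherwise let $d$ be the first index at which these pairs differ. The counterweights with smaller index are unchanged. The remaining atoms form measures $\mu$ and $\mu'$ on $I_{d-1}$, both with mass $W_{d-1}$ and mean $c=c_{d-1}$. If $x\notin I_{d-1}$, the agent is indifferent by Lemma~\ref{lem:mean}.

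Suppose that $x\in I_{d-1}$. Her misreport removes no report from any box outside $I_{d-1}$, so $H_d\subseteq H_d'$. Equality would give $(I_d,h_d)=(I_d',h_d')$. Hence $h_d'\ge h_d+1$.

Assume by symmetry that $x\le c$. Write $\theta=\theta_d$, and let $z$ and $z'$ be the left counterweights with index $d$ before and after the misreport. By \eqref{eq:counter}, $z'-z\ge2\theta-\theta/2-\theta/2=\theta$. Apart from $z'$ and the right counterweight, $\mu'$ has mass at most $1$, all of it in the core. Therefore
\[
\int(x-y)_+\,d\mu-\int(x-y)_+\,d\mu'\ \ge\ w(x-z)_+-w(x-z')_+-(x-c+w\theta)_+ .
\]
If $x\le c-w\theta$, the last term vanishes, and the right side is nonnegative because $z<z'$. If $c-w\theta<x\le c$, then $x>z'$, and the right side is at least $w(z'-z)-w\theta\ge0$. By Lemma~\ref{lem:mean}, the agent does not gain.
\end{proof}

Call a cell \emph{good} if it errs in none of its $\ell$ outer games. As before, $n_T$ is the number of agents in $T$, and $\Delta_T$ is defined in Lemma~\ref{lem:transfer}.

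\begin{lemma}\label{lem:good}
At least a $1-\ell/Z$ fraction of the cells are good. For a good cell $T$, the box $I_{2\ell}$ contains no agent, and
\[
\Delta_T\le\frac{n_T}n(\ln5+E_1)+O(\ell/Z),
\]
where the implied constant is absolute.
\end{lemma}

\begin{proof}
In each stage at most one cell of each team errs, which gives the first claim.

Let $T$ be good. For every $s$ we have $\alpha_{T,s}\notin F_{T,s}$, so player $\alpha_{T,s}$ does not err in the inner game. This means that no $s$-heavy box in $T$ has label $\beta_{T,s}(\alpha_{T,s})$ and a parent with label $\alpha_{T,s}$. So $I_{2s}$ contains at most $n/m_s$ agents. As $m_\ell>n$, the box $I_{2\ell}$ contains none.

The point $y_T$ lies in the middle half of every $I_d$. For an agent $x_i\in T$, let $s$ be the first stage with $x_i\notin I_{2s}$. Then $|x_i-y_T|\ge\lambda_{2s}/4$. Since $\lambda_0=1/K$,
\[
\ln\Big(1+\frac1{K|x_i-y_T|}\Big)\le\ln\frac{5\lambda_0}{\lambda_{2s}}=\ln5+E_1+\dots+E_s .
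\]
For $j\ge2$, the term $E_j$ appears only for agents in $I_{2j-2}$, of whom there are at most $n/m_{j-1}$. Hence $\Delta_T\le\frac{n_T}n(\ln5+E_1)+\sum_{j=2}^\ell E_j/m_{j-1}$, and \eqref{eq:shrink} completes the proof.
\end{proof}

\begin{theorem}\label{thm:worst}
For every $n\ge2$ and $0<\eps\le\frac12$, there is an SP mechanism that uses $O(\log\log^*n+\log(1/\eps))$ coins and satisfies $\ALG_p(\x)\ge(1-\eps)U_p(\x)$ for every profile $\x$ and every $p\in[0,\infty]$. In particular, it is a $2e/(1-\eps)$-approximation for all these $p$.
\end{theorem}

\begin{proof}
Use Mechanism~\ref{mec:hats}, which is SP by Lemma~\ref{lem:sp}, with $\ell=\log^*(n+1)$. Then $t_0$ is at most a tower of $\ell$ twos. Each step from $t_j$ to $t_{j+1}$ lowers the height of this bound by one, until the value $2$ is reached. So $t_\ell=2$ and $K=m_0$, and \eqref{eq:shrink} gives $E_1/K=O(1/Z)$.

Apply Lemma~\ref{lem:transfer} with $\mathcal G$ the set of good cells. By Lemma~\ref{lem:good} and $\sum_Tn_T=n$,
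\[
\frac1K\sum_TM_p(y_T,\x)\ge U_p(\x)-\frac\ell Z-\frac{9+8\ln K}K-\frac{\ln5+E_1}K-O\Big(\frac\ell Z\Big)\ge U_p(\x)-O\Big(\frac\ell Z\Big).
\]
The counterweights have total probability $\ell/Z$. Thus $\ALG_p(\x)\ge U_p(\x)-\kappa\ell/Z$ for an absolute constant $\kappa\ge1$. Let $Z$ be the least power of two with $Z\ge2e\kappa\ell/\eps$. By \eqref{eq:uniform}, the loss is at most $\eps U_p(\x)$. The number of coins is $11\log_2Z+12=O(\log\log^*n+\log(1/\eps))$.
\end{proof}

With a fixed number of stages, the number of coins does not depend on $n$ at all.

\begin{theorem}\label{thm:constant}
For every fixed $j\ge1$ and every $n\ge2$, there is an SP mechanism that uses $11\log_2(j+2)+34$ coins with the following guarantees as $n\to\infty$. It is an $O(\log^{(j)}n)$-approximation for every $p\in[0,\infty]$, and an $\exp(O(\log^7n))$-approximation for every $p\in[-\infty,\infty]$. The implied constants depend only on $j$.
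\end{theorem}

\begin{proof}
Use Mechanism~\ref{mec:hats} with $\ell=j+2$, and let $Z<4\ell$ be the least power of two with $Z\ge2\ell$. This gives the coin count, and $Z$ and $K$ depend only on $j$. At least half of the cells are good and $W_{2\ell}\ge\frac12$. So with probability at least $\frac14$, the mechanism returns $y_T$ for a good cell $T$.

Agents outside $T$ are at distance at least $1/(4K)$ from $y_T$. With Lemma~\ref{lem:good}, this gives
\[
M_0(y_T,\x)\ge\frac{e^{-\Delta_T}}{4K}=\Omega\big(e^{-E_1}\big).
\]
By \eqref{eq:shrink}, $E_1=O(t_{j+2}^7)$, and $t_{j+2}\le\log_2\log_2t_j+O(1)$. Hence $e^{E_1}=O(t_j)=O(\log^{(j)}n)$, which proves the first ratio.

Since $I_{2\ell}$ contains no agent, $M_{-\infty}(y_T,\x)\ge\lambda_{2\ell}/2=e^{-(E_1+\dots+E_\ell)}/(2K)$. The sequence $t_0,t_1,\dots$ is nonincreasing, so \eqref{eq:shrink} gives $E_s=O(t_1^7)=O(\log^7n)$ for every $s$. This proves the second ratio.
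\end{proof}

The constants in Theorems~\ref{thm:worst} and~\ref{thm:constant} are large, and the hash families in Lemma~\ref{lem:few} come from an existence argument. These theorems bound the randomness asymptotically, and we make no claim about running time. Mechanism~\ref{mec:majority} is explicit and needs only $O(\log n)$ vote counts.

\section{Conclusion}\label{sec:conclusion}

Randomization is necessary for locating an obnoxious facility under Nash or egalitarian welfare, but very little of it is needed when strategyproofness is required only in expectation. Two coins give a finite ratio for any number of agents. For $p\ge0$, the uniform lottery can be matched up to any fixed factor $1-\eps$ with $O(1)$ coins in expectation, or with $O(\log\log^*n)$ coins in the worst case. Universally SP mechanisms need $\Omega(\log n)$ coins for each of these tasks.

Three questions remain open. First, we do not know whether one coin can give a finite ratio for $p\le0$ and all $n$, since Proposition~\ref{prop:one} covers only mechanisms with a fixed expected location. Second, we have no lower bound for SP mechanisms that grows with $n$, so a constant ratio for the geometric mean may be possible with $O(1)$ coins in the worst case. Third, our ratios for the minimum utility are much larger than the $O(\sqrt n)$ of the uniform lottery, and we do not know whether $O(1)$ coins in the worst case allow a polynomial ratio.

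\end{document}
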